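\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Random Sampling Auctions with SOS Valuations:\\ One Coin at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit welfare maximization with interdependent valuations that are publicly
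known, nonnegative and monotone. Eden, Feldman, Fiat, Goldner and Karlin proved that
random sampling gives a universally ex-post IC-IR $4$-approximation when valuations
are submodular over signals (SOS), and a $2(d+1)$-approximation when they are
$d$-SOS. This holds in single-parameter downward-closed settings and, for separable
valuations, in combinatorial auctions. Their analysis first extends the $d$-SOS
inequality to blocks of signals, and then pairs each sample with its complement.

We replace both stages by one short induction, whose inductive step is the
definition of $d$-SOS with its terms rearranged. The induction also works for biased
coins. For $d$-SOS valuations it gives:
$(i)$ a $(1+\sqrt d)^2$-approximation in single-parameter downward-closed settings;
$(ii)$ the same ratio in combinatorial auctions with multi-dimensional signals and
separable valuations; and
$(iii)$ the ratio $(1+\sqrt d)^2+d(k-1)$ in combinatorial auctions with signals in
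$\{0,\dots,k-1\}$, or $(1+\sqrt d)^2+2d\lfloor\log_2k\rfloor$ if the valuations are
$d$-strong-SOS. These recover the original guarantees for $d=1$ and improve them for
every $d>1$.
\end{abstract}

\section{Introduction}

When bidders know their own values, the VCG mechanism \cite{Vic,Cla,Gro} finds an
efficient allocation truthfully. Often, though, what a good is worth to one bidder
depends on facts known only to another. The model of Milgrom and Weber \cite{MW}
describes this with two ingredients:
\begin{itemize}
\item a private \emph{signal} $s_i$ for each agent $i$;
\item a public function $v_i$, which turns the whole profile $\bs=(s_1,\dots,s_n)$
into the value of agent $i$.
\end{itemize}

\subsection{Maximizing Social Welfare}

Truthfulness requires that a winner keep winning when her signal goes up. But a
higher signal may help her rivals more than it helps her, as in the following variant
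of an example from \cite{EFFG}.

\begin{example}
One item is for sale, $v_1=1+s_1$, and $v_2=Hs_1+s_2$ for a large $H$. A
deterministic mechanism with a finite ratio must sell to agent $1$ at $(0,0)$. It
then sells to her at $(1,0)$ too, and obtains welfare $2$ instead of $H$.
\end{example}

Eden, Feldman, Fiat, Goldner and Karlin \cite{EFFGK} overcame this obstacle for
valuations that are \emph{submodular over signals} (SOS), meaning that raising one
signal matters less when the other signals are high. The class $d$-SOS allows this
condition to fail by a factor $d\ge1$. Their auction draws a random sample of agents,
who are excluded from winning. It evaluates each remaining agent using only her own
signal and the sampled ones. Their main theorem says that this gives a
$4$-approximation for SOS valuations and a $2(d+1)$-approximation for $d$-SOS
valuations, under any downward-closed constraint.

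\subsection{Research Problems}

The core of that theorem is a bound on how much of an agent's value survives the
sampling. The proof in \cite{EFFGK} has two stages. A telescoping lemma lifts the
$d$-SOS inequality from one signal to a block of signals. The block inequality is
then applied to a sample and its complement, which are equally likely. The arithmetic
in the second stage can be trimmed, but the route needs both stages, and it needs a
fair coin. We ask two questions.
\begin{enumerate}
\item Can the full theorem be read off directly from the one-signal definition?
\item Is the fair coin part of the reason that the auction works, or only part of the
proof?
\end{enumerate}

\subsection{Our Results and Techniques}

We prove the theorem with no block inequality and no pairing, for a coin of any bias.
Throughout, valuations are public, nonnegative and weakly increasing in every signal.
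All mechanisms are prior-free, and are universally ex-post incentive compatible and
individually rational (IC-IR). If each agent is sampled with probability $p\in(0,1)$,
the ratio we obtain is
\begin{equation}\label{eq:rho}
\rho=\frac1{1-p}+\frac dp .
\end{equation}
At $p=1/2$ this is the bound $2(d+1)$ of \cite{EFFGK}. At $p=\sqrt d/(1+\sqrt d)$ it
is $(1+\sqrt d)^2$. Both equal $4$ when $d=1$.

\medskip\noindent
{\bf Theorem~\ref{thm:single}} (Section~\ref{sec:single}): In single-parameter
downward-closed settings with $d$-SOS valuations, \texttt{Random Sampling Vickrey} is
a $\rho$-approximation.

\medskip\noindent
{\bf Theorem~\ref{thm:sep}} (Section~\ref{sec:sep}): In combinatorial auctions with
multi-dimensional signals and separable $d$-SOS valuations, \texttt{Random Sampling
VCG} is a $\rho$-approximation.

\medskip\noindent
{\bf Theorem~\ref{thm:k}} (Section~\ref{sec:k}): In combinatorial auctions where each
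agent has one signal in $\{0,\dots,k-1\}$, the ratio $\rho+d(k-1)$ is achievable for
$d$-SOS valuations, and $\rho+2d\lfloor\log_2k\rfloor$ for $d$-strong-SOS valuations.

\medskip
Table~\ref{tab} compares these bounds with the original ones. The complete proof of
the main theorem is contained in Section~\ref{sec:key} and the proof of
Theorem~\ref{thm:single}. No outside result is used in any proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Eden et al.\ \cite{EFFGK} & This paper\\
\midrule
Single-parameter, downward-closed, $d$-SOS & $2(d+1)$ & $(1+\sqrt d)^2$\\
Combinatorial, separable $d$-SOS & $2(d+1)$ & $(1+\sqrt d)^2$\\
Combinatorial, $k$ signals, $d$-SOS & $2(d+1)+d(k-1)$ & $(1+\sqrt d)^2+d(k-1)$\\
Combinatorial, $k$ signals, $d$-strong-SOS & $2(d+1)+d(d+1)\log_2k$
 & $(1+\sqrt d)^2+2d\lfloor\log_2k\rfloor$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios of universally ex-post IC-IR mechanisms.}
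\label{tab}
\end{table}

\subsubsection{Intuition for results}

Take fair coins, and toss them one at a time. Keep a low profile $\bx$, in which the
undecided signals are set to zero, and a high profile $\by$, in which they have their
true values. Each toss either raises one coordinate of $\bx$ or lowers the same
coordinate of $\by$. The definition of $d$-SOS says that the resulting drop in
$v(\by)$ is at most $d$ times the resulting rise in $v(\bx)$. In other words, it says
that
\[
v(\by)+d\cdot v(\bx)
\]
does not decrease in expectation. This quantity starts at no less than the true
value. It ends, when the two profiles meet, at $d+1$ times the auction's estimate. So
the expected estimate is at least a $1/(d+1)$ fraction of the true value. Another
factor $2$ is lost because the agent herself may be sampled.

\subsubsection{Additional remarks}

The auctions of Sections~\ref{sec:single} and~\ref{sec:sep} are those of
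\cite{EFFGK}, with the bias of the coin left free. Their incentive arguments are the
standard threshold and VCG arguments, written out for completeness.
Section~\ref{sec:k} follows the welfare decomposition of \cite{EFFGK} and merges
three of their auxiliary mechanisms into one. The new ingredient is the induction in
Lemma~\ref{lem:key}. The shorter analysis has no slack:
Proposition~\ref{prop:tight} shows that $\rho$ is the exact worst-case ratio of
\texttt{Random Sampling Vickrey} over downward-closed settings.

\subsection{More on Related Work}

For $d=1$, the inequality of Lemma~\ref{lem:key} is the sampling lemma of Feige,
Mirrokni and Vondr\'ak \cite{FMV}. Its usual proof compares each sampled marginal
with a marginal along a fixed chain, and in that special case it is about as short as
ours. For $d$-SOS valuations the same comparison retains a fraction $p/d$ of the
value. This leads to the ratio $4d$, so it does not prove the full theorem of
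\cite{EFFGK}. We have not found Lemma~\ref{lem:key} for $d>1$, or the ratio
$(1+\sqrt d)^2$ for these auctions, in the literature. The device of letting a low
and a high solution meet one coordinate at a time is familiar from the double greedy
algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS}.

Lu, Sun and Zhou \cite{LSZ} introduced the biased version of the auction, for one
item and $d=1$. They note that pairing fails for a biased coin, and compare averages
over samples of consecutive sizes instead. Random sampling in auctions goes back to
\cite{GHW}, and threshold payments for interdependent values are treated in
\cite{RTC}.

For a single item with SOS valuations, other mechanisms do better than $4$. Amer and
Talgam-Cohen \cite{AT} achieve $2$ for binary signals, and \cite{LSZ} achieve about
$3.315$ with truthfulness in expectation. Feldman \cite{Fel} recently showed that $3$
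is the optimal ratio of universally truthful mechanisms, for finite signal spaces and
at least three bidders. These results do not cover general downward-closed
constraints.

\section{Model and Definitions}

There are $n$ agents. Signals are nonnegative reals, except in Section~\ref{sec:k},
where they lie in $\{0,\dots,k-1\}$. Profiles are compared coordinate-wise. For
$X\subseteq[n]$, the profile $\bs^X$ agrees with $\bs$ on $X$ and is zero elsewhere.
Every valuation is public, nonnegative and weakly increasing in each signal.

A deterministic mechanism maps reported signals to an allocation and payments, and
utility is value minus payment. The mechanism is \emph{ex-post IC-IR} if, at every
profile, an agent whose rivals report truthfully maximizes her utility by doing the
same, and this utility is nonnegative. A \emph{universally} ex-post IC-IR mechanism
is a lottery, independent of the reports, over such mechanisms. It is an
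\emph{$\alpha$-approximation} if its expected welfare is at least $\OPT/\alpha$ at
every profile, where $\OPT$ is the largest total value of a feasible allocation. All
mechanisms below break ties by a fixed order on allocations.

\subsection{Single Parameter Settings}

Agent $i$ has value $v_i(\bs)$ if she is served and $0$ otherwise. The sets that may
be served form a nonempty family $\mathcal I\subseteq2^{[n]}$ that is closed under
taking subsets.

\subsection{Combinatorial Valuations}

Agents receive disjoint, possibly empty, bundles from a finite set of items. The
empty bundle is worth $0$. With \emph{single-dimensional} signals, agent $i$ values
bundle $T$ at $v_{iT}(\bs)$. With \emph{multi-dimensional} signals, she holds a
signal $s_{iT}$ for each $T$, and her value is $v_{iT}(\bs_T)$, where
$\bs_T=(s_{1T},\dots,s_{nT})$.

\subsection{Submodularity over signals (SOS)}

The following notions are from \cite{EFFGK}. Fix $d\ge1$; the prefix is dropped when
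$d=1$.

\begin{definition}[$d$-SOS]
A function $v$ is \emph{$d$-SOS} if, for all profiles $\bx\le\by$ and every $j$,
\begin{equation}\label{eq:sos}
v(\by)-v(x_j,\by_{-j})\ \le\ d\,\bigl(v(y_j,\bx_{-j})-v(\bx)\bigr).
\end{equation}
\end{definition}

\begin{definition}[$d$-strong-SOS]
A function $v$ is \emph{$d$-strong-SOS} if, for all $\bx\le\by$, every $j$, and every
$\delta\ge0$ for which the profiles below lie in the signal space,
\[
v(y_j+\delta,\by_{-j})-v(\by)\ \le\ d\,\bigl(v(x_j+\delta,\bx_{-j})-v(\bx)\bigr).
\]
\end{definition}

\begin{definition}[Separable $d$-SOS]
Multi-dimensional valuations are \emph{separable $d$-SOS} if
$v_{iT}(\bs_T)=g_{iT}(\bs_{-i,T})+h_{iT}(s_{iT})$ for all $i$ and $T$, where $g_{iT}$
and $h_{iT}$ are weakly increasing and $g_{iT}$ is $d$-SOS.
\end{definition}

Each of the last two conditions implies \eqref{eq:sos}. A setting has one of these
properties if all of its valuation functions do.

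\section{The Key Lemma}\label{sec:key}

Fix $p\in(0,1)$ and put $\lambda=d(1-p)/p$. For a fair coin, $\lambda=d$. A
\emph{mixture} of profiles $\bx\le\by$ is a random profile $\bz$ with independent
coordinates, where $z_j=y_j$ with probability $p$ and $z_j=x_j$ otherwise.

\begin{lemma}\label{lem:key}
If $v$ is $d$-SOS and $\bz$ is a mixture of $\bx\le\by$, then
\[
(1+\lambda)\,\E[v(\bz)]\ \ge\ v(\by)+\lambda\,v(\bx).
\]
\end{lemma}

\begin{proof}
We induct on the number of coordinates in which $\bx$ and $\by$ differ. If there are
none, equality holds. Otherwise let $j$ be one of them. Given $z_j=y_j$, the profile
$\bz$ is a mixture of $(y_j,\bx_{-j})\le\by$. Given $z_j=x_j$, it is a mixture of
$\bx\le(x_j,\by_{-j})$. Hence
\begin{align*}
(1+\lambda)\,\E[v(\bz)]
&\ \ge\ p\,\bigl[v(\by)+\lambda v(y_j,\bx_{-j})\bigr]
   +(1-p)\bigl[v(x_j,\by_{-j})+\lambda v(\bx)\bigr]\\
&\ \ge\ v(\by)+\lambda v(\bx).
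\end{align*}
The first inequality is the induction hypothesis. Since $p\lambda=(1-p)d$, the second
is \eqref{eq:sos} multiplied by $1-p$.
\end{proof}

A \emph{random partition} $(A,B)$ puts each agent in $A$ independently with
probability $p$, and in $B$ otherwise. Note that $(1+\lambda)/(1-p)$ is the ratio
$\rho$ of \eqref{eq:rho}.

\begin{corollary}\label{cor:key}
For every nonnegative $d$-SOS function $v$, profile $\bs$ and agent $i$,
\[
\E\bigl[\one_{i\in B}\cdot v(\bs^{A\cup\{i\}})\bigr]\ \ge\ v(\bs)/\rho .
\]
\end{corollary}

\begin{proof}
The event $i\in B$ has probability $1-p$. Given this event, $\bs^{A\cup\{i\}}$ is a
mixture of $\bs^{\{i\}}\le\bs$. Apply Lemma~\ref{lem:key} and drop the nonnegative
term $\lambda v(\bs^{\{i\}})$.
\end{proof}

\section{Single-Parameter Valuations}\label{sec:single}

\noindent\texttt{Random Sampling Vickrey (RS-V)}, on reports $\bs$:
\begin{itemize}
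\item Draw a random partition $(A,B)$. Give each $i\in B$ the weight
$w_i=v_i(\bs^{A\cup\{i\}})$.
\item Serve a feasible subset of $B$ of maximum total weight.
\item Charge each served agent $\pi_i=\inf_{t\in U_i}v_i(t,\bs_{-i})$, where $U_i$ is
the set of reports with which she would be served, given the partition and
$\bs_{-i}$. The other agents pay nothing.
\end{itemize}

\begin{theorem}\label{thm:single}
In every single-parameter downward-closed setting with $d$-SOS valuations,
\texttt{RS-V} is universally ex-post IC-IR and is a $\rho$-approximation. In
particular, with a fair coin it is a $2(d+1)$-approximation, and so a
$4$-approximation for SOS valuations. With $p=\sqrt d/(1+\sqrt d)$ it is a
$(1+\sqrt d)^2$-approximation.
\end{theorem}

\begin{proof}
\emph{Incentives.} Fix the partition and $\bs_{-i}$. An agent in $A$ always has
utility $0$, so let $i\in B$. Raising her report adds the same nonnegative amount to
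the weight of every candidate set containing her, and changes no other set's weight.
Thus $U_i$ is upward closed. If $s_i\in U_i$, then $v_i(\bs)\ge\pi_i$. If
$s_i\notin U_i$, then $s_i$ lies below all of $U_i$, so $v_i(\bs)\le\pi_i$. As
$\pi_i$ does not depend on her report, the truth selects the better of service at
price $\pi_i$ and no service.

\emph{Welfare.} Let $S^*$ be an optimal set. True values are at least the weights,
and $S^*\cap B$ is a candidate. By Corollary~\ref{cor:key}, the expected welfare is
therefore at least
\[
\sum_{i\in S^*}\E[\one_{i\in B}\cdot w_i]\ \ge\ \sum_{i\in S^*}v_i(\bs)/\rho
\ =\ \OPT/\rho.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. We next check that its bound is exact.

\begin{proposition}\label{prop:tight}
For every $d\ge1$, $p\in(0,1)$ and $\alpha<\rho$, there is a downward-closed setting
with $d$-SOS valuations in which \texttt{RS-V} is not an $\alpha$-approximation.
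\end{proposition}

\begin{proof}
Take disjoint groups $G$ and $H$ of $m$ agents each. A set is feasible if it lies
within one group. Let $f(t)=t+(d-1)\max\{t-p,0\}$ and $\epsilon>0$. Agents in $G$
have value $f(\frac1m\sum_{j\in G}s_j)$, and agent $i\in H$ has value
$(p+\epsilon)s_i$. These valuations are $d$-SOS because the slopes of $f$ lie in
$[1,d]$.

Set all signals to $1$, so that $\OPT/m\ge f(1)=p+d(1-p)$. As $m\to\infty$, the
weights of $G\cap B$ and $H\cap B$, divided by $m$, converge in probability to
$(1-p)p$ and $(1-p)(p+\epsilon)$. So $H\cap B$ is served with probability tending to
$1$. Welfare divided by $m$ is bounded, so its expectation tends to
$(1-p)(p+\epsilon)$. Finally, $f(1)/((1-p)(p+\epsilon))\to\rho$ as $\epsilon\to0$.
\end{proof}

\section{Combinatorial Auctions with Separable Valuations}\label{sec:sep}

\noindent\texttt{Random Sampling VCG (RS-VCG)}, on reports $\bs$:
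\begin{itemize}
\item Draw a random partition $(A,B)$. For $i\in B$ and each bundle $T$, let
$w_{iT}=v_{iT}(\bs_T^{A\cup\{i\}})$ and $\Delta_{iT}=v_{iT}(\bs_T)-w_{iT}$.
\item Choose an allocation $(T_i)_{i\in B}$ that maximizes $\sum_{i\in B}w_{iT_i}$.
\item Charge each $i\in B$ the amount
$\Delta_{iT_i}+W_{-i}-\sum_{j\in B\setminus\{i\}}w_{jT_j}$, where $W_{-i}$ is the
maximum weight of an allocation to $B\setminus\{i\}$. Agents in $A$ receive and pay
nothing.
\end{itemize}

\begin{theorem}\label{thm:sep}
In every combinatorial auction with multi-dimensional signals and separable $d$-SOS
valuations, \texttt{RS-VCG} is universally ex-post IC-IR and is a
$\rho$-approximation.
\end{theorem}

\begin{proof}
\emph{Incentives.} Fix the partition and $i\in B$, and let the others report
truthfully. Her report does not affect the other agents' weights or $W_{-i}$. It does
not affect any $\Delta_{iT}$ either, because the term $h_{iT}$ cancels. So if her
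report leads to the allocation $(T_j)_{j\in B}$, her utility is
\[
\sum_{j\in B}w_{jT_j}-W_{-i},
\]
with all weights evaluated at the \emph{true} signals. A truthful report makes the
mechanism maximize this expression. The maximum is nonnegative, since $i$ may be
given the empty bundle.

\emph{Welfare.} Let $(T_i^*)$ be optimal. True values are at least the weights, and
the restriction of $(T_i^*)$ to $B$ is a candidate. So the welfare is at least
$\sum_i\one_{i\in B}\cdot w_{iT_i^*}$. Apply Corollary~\ref{cor:key} to each
$v_{iT_i^*}$ at the profile $\bs_{T_i^*}$, and sum over $i$.
\end{proof}

\section{Combinatorial Auctions with Single-Dimensional Signals}\label{sec:k}

Now each $s_i$ lies in $\{0,\dots,k-1\}$, where $k\ge2$, and separability is not
assumed. We use one deterministic mechanism, parameterized by caps
$c_i\in\{0,\dots,k-1,\infty\}$.

\medskip
\noindent\texttt{Capped Auction}, on reports $\bs$:
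\begin{itemize}
\item Call $i$ \emph{active} if $s_i\ge c_i$. Other agents receive and pay nothing.
\item Allocate to the active agents so as to maximize their total value at the
coordinate-wise minimum $\min(\bs,\bc)$.
\item Charge an active agent who receives $T$ the amount $v_{iT}(c_i,\bs_{-i})$.
\end{itemize}

This mechanism is ex-post IC-IR. Indeed, all reports of at least $c_i$ give agent $i$
the same bundle at the same price, and lower reports give her nothing. By
monotonicity, the first outcome has nonnegative utility if $s_i\ge c_i$ and
nonpositive utility otherwise.

\begin{theorem}\label{thm:k}
In every combinatorial auction with single-dimensional signals in
$\{0,\dots,k-1\}$, a prior-free lottery over capped auctions is universally ex-post
IC-IR and achieves the ratio
\begin{enumerate}
\item[(a)] $\rho+d(k-1)$ for $d$-SOS valuations;
\item[(b)] $\rho+2d\lfloor\log_2k\rfloor$ for $d$-strong-SOS valuations.
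\end{enumerate}
For $d=1$ and $p=1/2$, these ratios are $k+3$ and $2\lfloor\log_2k\rfloor+4$.
\end{theorem}

\begin{proof}
Let $(T_i^*)$ be optimal at $\bs$, and write $u_i=v_{iT_i^*}$. The welfare of a
capped auction is at least $\sum_{i\text{ active}}u_i(\min(\bs,\bc))$.

Let $W_0$ be the expected welfare when the caps are $\infty$ on $A$ and $0$ on $B$,
for a random partition $(A,B)$. For $1\le\ell\le k-1$, let $W_\ell$ be the welfare
when all caps equal $\ell$. Corollary~\ref{cor:key} at the profiles $(0,\bs_{-i})$,
and monotonicity, give respectively
\begin{equation}\label{eq:W}
\rho\,W_0\ge\sum_iu_i(0,\bs_{-i}),\qquad
W_\ell\ge\sum_{i:\,s_i\ge\ell}u_i(\ell,\bzero_{-i}).
\end{equation}
It remains to cover the differences $D_i=u_i(\bs)-u_i(0,\bs_{-i})$, which vanish when
$s_i=0$. We give a set $L$ of caps and a number $\gamma$ such that each $i$ with
$s_i\ge1$ has an $\ell\in L$ with $\ell\le s_i$ and
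$D_i\le\gamma\,u_i(\ell,\bzero_{-i})$.

For (a), take $L=\{1,\dots,k-1\}$ and $\gamma=d$. Inequality \eqref{eq:sos} with
$\bx=\bzero$ and $\by=\bs$ shows that $\ell=s_i$ works.

For (b), take $L=\{2^r-1:1\le r\le\log_2k\}$ and $\gamma=2d$. The choice
$r=\lfloor\log_2(s_i+1)\rfloor$ gives $\ell\in L$ with $\ell\le s_i\le2\ell$. Raise
the $i$th signal from $0$ to $s_i$ in two steps, each of length at most $\ell$. By
the $d$-strong-SOS inequality with $\bx=\bzero$, each step adds at most
$d\,u_i(\ell,\bzero_{-i})$.

In both cases \eqref{eq:W} yields $\OPT\le\rho W_0+\gamma\sum_{\ell\in L}W_\ell$.
Put $R=\rho+\gamma|L|$. Use the random caps with probability $\rho/R$, and each
common cap $\ell\in L$ with probability $\gamma/R$. The expected welfare is at least
$\OPT/R$.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item For SOS valuations under downward-closed constraints, the best universally
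truthful ratio lies between $3$ \cite{Fel} and $4$. By Proposition~\ref{prop:tight},
changing the bias of \texttt{RS-V} cannot narrow this gap. What is the right
constant?
\item For $d$-SOS valuations in the same settings, the ratio lies between
$\Omega(\sqrt d)$ \cite{EFFGK} and $(1+\sqrt d)^2$. Is linear growth in $d$
necessary?
\item Separability enters Theorem~\ref{thm:sep} only through the payments. Is a
constant ratio possible for SOS valuations without it, as asked in \cite{EFFGK}?
\end{itemize}

\end{document}
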